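\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Freshness Formula for Query-Based Sampling of Finite Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liyanaarachchi, Ulukus and Akar gave a formula for the mean binary freshness (MBF) of an irreducible finite-state continuous-time Markov chain (CTMC) that is queried under a bounded stationary waiting policy, with independent query and reply delays of finite mean. Their proof applies Birkhoff's ergodic theorem to a growing number of query cycles. We prove the same formula, for every initial distribution, by sliding a single cycle along the time axis. No ergodic theorem, law of large numbers or renewal theorem is used. We also give brief proofs of their two theorems on state-independent waiting. The threshold theorem, which assumes that the probability of a correct estimate does not increase with age, is obtained without a density for the delays.
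\end{abstract}

\section{Introduction}
A monitor that learns about a remote source only by asking always acts on old information. The age of that information is one measure of its quality \cite{survey}. For a source $X(t)$ with finitely many states, another is how often the estimate $\hat X(t)$ is right. Writing $\Delta(t)=\mathds{1}\{X(t)=\hat X(t)\}$, the mean binary freshness (MBF) is
\begin{align}
  \e[\Delta]=\limsup_{T\to\infty}\frac1T\,\e\left[\int_0^T\Delta(t)\dd t\right].\label{eqn:mbf}
\end{align}

Liyanaarachchi, Ulukus and Akar \cite{LUA} study this metric for an irreducible finite-state CTMC. Queries and replies suffer independent random delays of finite mean, and the monitor waits a bounded time, determined by the last reply and its age, before asking again. Their main result \cite[Theorem~1]{LUA}, on which all of their policies rest, expresses the MBF as the mean fresh time in a cycle divided by the mean length of a cycle. Here, a cycle is the interval between two consecutive replies. The cycles are not independent: the sampled state influences the next wait, and the delay that ends one cycle is the age with which the next one begins.

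In this work, we prove this formula without summing over cycles. The average of $\Delta$ over a long window hardly changes when the window is moved. Hence, any limit of its expectation is a constant $c$ that does not depend on the initial state. On the other hand, in steady state, a cycle can be shifted by any fixed amount without changing its mean fresh time. Averaging over the shift shows that this mean fresh time is $c$ times the mean cycle length, which is the formula. Beyond textbook properties of finite Markov chains, the argument needs only Fubini's theorem and dominated convergence.

\section{Related Work}
The MBF of a queried CTMC was computed in \cite{AU} for Poisson queries and instantaneous replies. Age-dependent estimators and state-dependent query rates were added in \cite{beyond,multi}, still without delays. For general delays, the only proof of the formula that we know of is \cite[Appendix~A]{LUA}. It replaces $T$ in \eqref{eqn:mbf} by the time of the $n$th reply and applies Birkhoff's theorem to the two resulting sums. Carried out in full, that route requires a stationary and ergodic version of the cycle sequence, a transfer to the given initial state, and a passage from random horizons back to deterministic ones. Our proof needs neither Birkhoff's theorem nor these verifications.

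Ratio formulas of this type are classical for semi-Markov processes. The usual tools are the renewal-reward theorem \cite{ross}, Poisson's equation with optional stopping at the random number of completed cycles \cite{jaskiewicz}, or again Birkhoff's theorem \cite{pedicone}. We use none of them, but we do borrow two classical ideas. Showing that a subsequential limit is harmonic, hence constant, and then identifying the constant from an exact identity, is the pattern of Feller's proof of the renewal theorem \cite[Ch.~XI]{feller}. The shift invariance of a cycle is the computation behind the construction of stationary regenerative processes and the Palm inversion formula \cite{franken,asmussen}. Our contribution is to combine the two, in their elementary forms, into a short proof of the MBF formula.

Threshold waiting rules for monotone age penalties, with no density assumption, are due to Sun and Cyr \cite{suncyr}; see Pan et al.\ \cite{pan} for two-way delays. Theorem~\ref{thrm:thresh} below is that rule in the setting of \cite{LUA}, and we claim no novelty for it. We include it so that all three theorems of \cite{LUA} are proved here.

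\section{System Model}\label{sec:model}
We use the model of \cite{LUA}. The source is an irreducible CTMC on $\mathcal S=\{1,\dots,S\}$ with transition matrices $P(t)$ and stationary distribution $\bm\pi$. The forward delays $Y_1,Y_2,\dots$ and the backward delays $D_0,D_1,\dots$ are copies of non-negative random variables $Y$ and $D$ with finite means. All delays are independent of each other and of the source. We put $Z=Y+D$ and $\bar F^Z(t)=\pr(Z>t)$, and write $F^D$ for the distribution function of $D$.

A stationary waiting policy is a bounded measurable function $W(i,d)\geq0$. Sample $k$ is taken at time $\tau_k$, has the value $X_k=X(\tau_k)$, and is received at time $R_k$, where $\tau_0=0$ and
\begin{align}
  R_k=\tau_k+D_k,\quad \tau_{k+1}=R_k+W(X_k,D_k)+Y_{k+1}.
\end{align}
As is implicit in \cite{LUA}, we require
\begin{align}
  \e[W(i,D)]+\e[Z]>0\quad\text{for all } i\in\mathcal S.\label{eqn:nondeg}
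\end{align}
This only says that the model is defined. Without it, a sample in some state would trigger infinitely many queries at one instant. With it, $\tau_k\to\infty$ almost surely, since either infinitely many delays exceed a fixed positive number, or $Z=0$ and every wait is at least $\min_iW(i,0)>0$.

On $[R_k,R_{k+1})$, the estimate is a measurable function of the latest sample and its age, $\hat X(t)=\hat x(X_k,t-\tau_k)$. Before $R_0$, it is arbitrary. The martingale estimator $\hat x(i,a)=i$ and the maximum a posteriori estimator are examples. We write
\begin{align}
  p_i(a)=P_{i,\hat x(i,a)}(a)
\end{align}
for the quantity denoted by $P_{i,\hat X(a)}(a)$ in \cite{LUA}. A subscript on $\e$ indicates the state or the distribution of $X_0$.

Let $\F_k$ be the history at the moment when sample $k$ is \emph{taken}. It is generated by the source up to time $\tau_k$ and by $D_0,Y_1,\dots,D_{k-1},Y_k$; it does not include $D_k$. Given the delays, $\tau_k$ is a stopping time of the source, and it does not involve $D_k,Y_{k+1},D_{k+1},\dots$. The strong Markov property therefore gives the \emph{restart property}: conditionally on $\F_k$, the process $(\Delta(R_k+t))_{t\geq0}$ is distributed as $(\Delta(R_0+t))_{t\geq0}$ in a system started from the state $X_k$.

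We use two more textbook facts \cite{norris}: irreducibility makes all entries of $P(t)$ positive for $t>0$, and every finite stochastic matrix has a stationary distribution.

\section{Mean Binary Freshness}
We now state the main theorem. The probability that $X_1=j$, given $X_0=i$, is
\begin{align}
  \tilde P_{i,j}=\e\big[P_{i,j}(D+W(i,D)+Y)\big].
\end{align}

\begin{theorem}[{\cite[Theorem~1]{LUA}}]\label{thrm:main}
In the model of Section~\ref{sec:model}, the equations $\bm\phi\tilde P=\bm\phi$ and $\sum_i\phi_i=1$ have a unique solution, which is a probability vector. For every initial distribution of the source, \eqref{eqn:mbf} is a limit, and
\begin{align}
  \e[\Delta]=\frac{\e\left[\int_{D'}^{D'+W(X,D')+Z}p_X(t)\dd t\right]}{\e[W(X,D')]+\e[Z]},\label{eqn:main}
\end{align}
where $X\sim\bm\phi$, $D'$ is a copy of $D$, and $X,D',Z$ are independent.
\end{theorem}

\begin{corollary}\label{cor:sum}
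In the same model,
\begin{align}
  \e[\Delta]=\frac{\sum_i\phi_i\,g_i}{\e[Z]+\sum_i\phi_i\,\e[W(i,D)]},\label{eqn:sum}
\end{align}
where $g_i=\int\!\int_0^\infty p_i(t+d)\bar F^Z(t-W(i,d))\dd t\dd F^D(d)$.
\end{corollary}

Appendix~\ref{app:main} proves Theorem~\ref{thrm:main}, and Appendix~\ref{app:sum} deduces Corollary~\ref{cor:sum}. When the wait ignores the sampled state, $\bm\phi$ is known in advance, as Appendix~\ref{app:pi} shows.

\begin{lemma}\label{lem:pi}
If, in addition, $W(i,d)=W(d)$ for all $i$, then $\bm\phi=\bm\pi$.
\end{lemma}

In particular, if $\e[Z]>0$, setting $W=0$ and $\bm\phi=\bm\pi$ in \eqref{eqn:sum} gives the MBF of the zero-wait policy.

\begin{remark}
In Theorem~\ref{thrm:main}, the estimate on $[R_k,R_{k+1})$ may also depend on $D_k$ and on an independent random seed, drawn i.i.d.\ for each cycle. The restart property still holds, so the proof is unchanged, except that one also conditions on the first seed in \eqref{eqn:r}. The integrand in \eqref{eqn:main} then depends on $D'$ and on the seed as well.
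\end{remark}

\section{Waiting Policies}
We turn to state-independent policies $W(d)\in[0,W_{max}]$. Let $p(t)=\sum_i\pi_ip_i(t)$. As in \cite{LUA}, we use Dinkelbach's linearization \cite{dinkelbach},
\begin{align}
  J_W(\theta)=\e\left[\int_{D'}^{D'+W(D')+Z}(p(t)-\theta)\dd t\right].
\end{align}
If $\e[Z]>0$, Theorem~\ref{thrm:main} and Lemma~\ref{lem:pi} give $J_W(\theta)=(\e[\Delta]-\theta)\,\e[W(D')+Z]$, and the last factor lies between $\e[Z]$ and $\e[Z]+W_{max}$. Hence, when $\theta$ is the supremum of the MBF over these policies, $\sup_WJ_W(\theta)=0$, and any maximizer of $J_W(\theta)$ attains that supremum. The next two theorems describe a maximizer for each real $\theta$.

\begin{theorem}[{\cite[Theorem~2]{LUA}}]\label{thrm:pointwise}
Among state-independent policies bounded by $W_{max}$, $J_W(\theta)$ is maximized by taking $W(d)$ to be the smallest maximizer over $w\in[0,W_{max}]$ of
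\begin{align}
  K(d,w)=\int_0^\infty(p(t+d)-\theta)\bar F^Z(t-w)\dd t.
\end{align}
\end{theorem}

\begin{theorem}\label{thrm:thresh}
Assume that $p$ is non-increasing. Let $l(\gamma)=\e[p(\gamma+Z)]$ and $\Gamma=\sup\{\gamma>0:l(\gamma)\geq\theta\}$, with $\sup\emptyset=0$. Among state-independent policies bounded by $W_{max}$, $J_W(\theta)$ is maximized by
\begin{align}
  W(d)=\min\{W_{max},\max\{\Gamma-d,0\}\}.\label{eqn:thresh}
\end{align}
One may also take $\Gamma=0$ if $l(0)\leq\theta$, and $\Gamma=\infty$ if $l(d_{max}+W_{max})\geq\theta$. Here, $d_{max}$ is the supremum of the support of $D$, and $l(\infty)$ is read as a limit.
\end{theorem}

Theorem~\ref{thrm:thresh} is \cite[Theorem~3]{LUA} without the hypothesis that $Z$ has a density. The two theorems are proved in Appendices~\ref{app:pointwise} and~\ref{app:thresh}.

\section{Conclusion}
For a finite irreducible source, bounded stationary waiting and independent delays of finite mean, the MBF formula follows from two observations: a long window forgets where it starts, and a steady-state cycle can be shifted without changing its mean fresh time. The proof relies on the boundedness of $\Delta$, so unbounded metrics, such as the age of incorrect information, would need a further argument.

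\appendices
\section{Proof of Theorem \ref{thrm:main}}\label{app:main}
By \eqref{eqn:nondeg}, all entries of $\tilde P$ are positive. So $\tilde Pv=v$ forces $v$ to be constant, as one sees at a largest coordinate of $v$. Thus $I-\tilde P$ has rank $S-1$, and its left null space is spanned by a stationary distribution $\bm\phi$. This is the first claim.

Let $r$ and $m$ be the numerator and the denominator of \eqref{eqn:main}. The first cycle starts at $R_0=D_0$ and has length $L=R_1-R_0=W(X_0,D_0)+Y_1+D_1$. Given $X_0$ and the delays, its endpoints are fixed, and $\Delta(t)$ has mean $p_{X_0}(t)$ on it. Hence,
\begin{align}
  m=\e_{\bm\phi}[L],\qquad r=\e_{\bm\phi}\left[\int_{R_0}^{R_1}\Delta(t)\dd t\right].\label{eqn:r}
\end{align}

Define the window average $A_T(s)=\frac1T\int_s^{s+T}\Delta(t)\dd t$, and let $v_T(i)=\e_i[A_T(R_0)]$. The bounds $0\leq\Delta\leq1$ and the restart property give, respectively,
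\begin{align}
  |A_T(s)-A_T(s')|&\leq\min\{1,|s-s'|/T\},\label{eqn:slow}\\
  \e[A_T(R_k)\mid\F_k]&=v_T(X_k).\label{eqn:restart}
\end{align}
We must show that $\e[A_T(0)]\to r/m$. By \eqref{eqn:slow} and dominated convergence, it suffices to show that $v_T(i)\to r/m$ for all $i$. Since $v_T\in[0,1]^S$, it is enough to identify its limit points. So let $v_T\to v$ along a sequence $T\to\infty$. All limits below are taken along this sequence.

\emph{Step 1: The limit is constant.} By \eqref{eqn:restart} and \eqref{eqn:slow},
\begin{align}
  (\tilde Pv_T-v_T)(i)=\e_i[A_T(R_1)-A_T(R_0)]\to0.
\end{align}
Thus $\tilde Pv=v$, and all coordinates of $v$ equal one number $c$.

\emph{Step 2: Slide the cycle.} If $X_0\sim\bm\phi$, then $X_1\sim\bm\phi$. By \eqref{eqn:restart}, for each $u>0$, the intervals $[R_0,R_0+u]$ and $[R_1,R_1+u]$ then have the same mean fresh time. Removing one or the other from $[R_0,R_1+u]$ gives
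\begin{align}
  \e_{\bm\phi}\left[\int_{R_0+u}^{R_1+u}\Delta(t)\dd t\right]=\e_{\bm\phi}\left[\int_{R_0}^{R_1}\Delta(t)\dd t\right]=r.
\end{align}
Substitute $t=s+u$ on the left and average over $u\in(0,T]$. By Fubini's theorem, for every $T$,
\begin{align}
  r=\e_{\bm\phi}\left[\int_{R_0}^{R_1}A_T(s)\dd s\right].\label{eqn:slide}
\end{align}

\emph{Step 3: Identify the constant.} Replace $A_T(s)$ in \eqref{eqn:slide} by $A_T(R_2)$. By \eqref{eqn:slow}, the error is at most $\e_{\bm\phi}[L\min\{1,(R_2-R_0)/T\}]$, which tends to $0$ because $L$ is integrable. Since $L$ is $\F_2$-measurable, \eqref{eqn:restart} gives
\begin{align}
  r=\lim\e_{\bm\phi}[L\,A_T(R_2)]=\lim\e_{\bm\phi}[L\,v_T(X_2)]=mc.
\end{align}
Therefore, $c=r/m$, which proves the theorem.\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:sum}}\label{app:sum}
For bounded measurable $h$ and $d,w\geq0$, Fubini's theorem and $\e[Z]<\infty$ give
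\begin{align}
  \e\left[\int_d^{d+w+Z}\!\!h(t)\dd t\right]=\int_0^\infty h(t+d)\bar F^Z(t-w)\dd t.\label{eqn:tail}
\end{align}
Condition on $X=i$ and $D'=d$ in \eqref{eqn:main}, and apply \eqref{eqn:tail} with $h=p_i$ and $w=W(i,d)$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:pi}}\label{app:pi}
Here, $\tilde P=\e[P(D+W(D)+Y)]$ is an average of matrices that fix $\bm\pi$. So $\bm\pi\tilde P=\bm\pi$, and uniqueness gives $\bm\phi=\bm\pi$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thrm:pointwise}}\label{app:pointwise}
With $h=p-\theta$, both sides of \eqref{eqn:tail} equal $K(d,w)$. Hence, $J_W(\theta)=\e[K(D',W(D'))]$, and it suffices to maximize $K(d,\cdot)$ for each $d$. The left side of \eqref{eqn:tail} shows that $K$ is Lipschitz in $(d,w)$, so a smallest maximizer $W(d)$ exists. It is measurable, because $W(d)\leq w$ holds exactly when the maxima of $K(d,\cdot)$ over $[0,w]$ and over $[0,W_{max}]$ agree, which is a closed condition on $d$.\hfill$\blacksquare$

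\section{Proof of Theorem \ref{thrm:thresh}}\label{app:thresh}
By \eqref{eqn:tail} and the substitution $t=\gamma+Z$,
\begin{align}
  K(d,w)-K(d,0)&=\e\left[\int_{d+Z}^{d+w+Z}(p(t)-\theta)\dd t\right]\nonumber\\
  &=\int_d^{d+w}(l(\gamma)-\theta)\dd\gamma.
\end{align}
As $l$ is non-increasing, the last integrand is non-negative for $\gamma<\Gamma$ and negative for $\gamma>\Gamma$. So the integral is largest when $d+w$ is as close to $\Gamma$ as $w\in[0,W_{max}]$ allows, which is \eqref{eqn:thresh}. If $l(0)\leq\theta$, the integrand is never positive, and $w=0$ is optimal. If $l(d_{max}+W_{max})\geq\theta$, it is non-negative on $[d,d+W_{max}]$ for every $d$ in the support of $D$, and $w=W_{max}$ is optimal. In each case, $J_W(\theta)=\e[K(D',W(D'))]$ is maximized.\hfill$\blacksquare$

\end{document}
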